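\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\rad}{Rad}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

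\title{Depth-Independent Complexity Bounds for Neural Networks with Lipschitz Activation Functions Using Path-based Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that closing a symmetric class of functions bounded by $B$ under convex combinations and one-dimensional $1$-Lipschitz maps fixing the origin, applied any number of times, increases its Rademacher complexity on $n$ points by at most $6B/\sqrt n$. As a consequence, path-based norms control the complexity of neural networks with arbitrary Lipschitz activation functions at the rate $n^{-1/2}$, with no dependence on depth or width. For residual networks, each nonlinearity on a path is weighted by just its Lipschitz constant, and we prove that no smaller weight works. For fully connected networks, the square root of the depth is removed from the known bounds in terms of the path norm and of the product of Frobenius norms. We also obtain a function space for residual networks of unbounded depth, with a priori estimates.
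\end{abstract}

\section{Introduction}

A norm-based generalization bound is meant to depend on how large the weights of a network are, and not on how many there are. For the width this has long been achieved. The depth $L$ has been harder to remove. For ReLU networks with path norm at most $Q$, the first bound on the Rademacher complexity was of order $2^LQ\sqrt{\ln d/n}$ \cite{nts}, where $d$ is the input dimension and $n$ the sample size. It was later improved to $Q\sqrt{(L+\ln d)/n}$ \cite{grs,bk,gonon}.

One can also move the dependence on depth into the norm. For ReLU residual networks, E, Ma and Wang \cite{emw} obtained a bound with no explicit depth factor by multiplying the weight of a path by $3$ at every nonlinearity it crosses. Li, Ma and Wu \cite{lmw} extended this to activation functions $\sigma$ with
\begin{equation}\label{eq:gamma}
\gamma(\sigma):=\int_\bR|\sigma''(z)|(|z|+1)\,dz+\inf_{t\in\bR}\big\{|\sigma(t)|+(|t|+2)|\sigma'(t)|\big\}<\infty .
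\end{equation}
Their main theorem uses a factor $c>4\gamma(\sigma)+1$ per nonlinearity, and bounds the Rademacher complexity of the resulting ball of radius $Q$ by
\begin{equation}\label{eq:lmw}
(4\gamma(\sigma)+1)\,Q\sqrt{\frac{2\ln(2d+2)}{n}} .
\end{equation}
For $\tanh$, a path through $k$ nonlinearities is thus charged a factor larger than $21^k$, although $\tanh$ never increases a distance.

In this work we show that neither price has to be paid. The factor per nonlinearity can be the Lipschitz constant of $\sigma$, the bound remains free of the depth, and nothing beyond Lipschitz continuity is required of $\sigma$.

The proof does not go layer by layer. It has two steps. First, we break every activation function into elementary \emph{folds} of the real line, each of which shrinks the range of a neuron on the sample. Second, for each vector of Rademacher signs we maximize, over all neurons of all layers, the correlation with the signs plus a reward for having a large range. A dimension count for polynomials shows that only a few sign vectors can need a fold to reach this maximum. For all the others, it is reached already at the input layer.

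\subsection{Our contribution}

The central result is Theorem~\ref{thm:hull}. Let $\cH=-\cH$ be a class of functions bounded by $B$, and let $\cK(\cH)$ consist of everything that can be built from $\cH$ by convex combinations and by composition with $1$-Lipschitz maps $\phi:\bR\to\bR$ with $\phi(0)=0$. Then
\[
\rad_n(\cK(\cH))\le \rad_n(\cH)+\frac{6B}{\sqrt n}.
\]

For residual networks with any Lipschitz activation function, we deduce the bound
\[
Q\,\frac{\sqrt{2\ln(2d+2)}+6}{\sqrt n}
\]
for the path-based norm with factor $c=\Lip(\sigma)$ (Theorem~\ref{thm:res}). This factor is the exact threshold. If $\sigma$ is not affine and $c<\Lip(\sigma)$, a ball of fixed radius fits all sign patterns on every finite set of points (Proposition~\ref{prop:sharp}).

For fully connected networks with $1$-Lipschitz activation functions vanishing at the origin, and inputs of Euclidean norm at most $B$, we deduce the bound $7BQ/\sqrt n$ under the constraint $\prod_l\|W_l\|_F\le Q$ (Theorem~\ref{thm:fc}). This is within a factor $7$ of the classical bound for linear predictors. In both theorems the supremum may also be taken over the activation functions, separately at each neuron.

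\subsection{Related work}

Golowich, Rakhlin and Shamir \cite{grs} applied the contraction inequality inside an exponential moment. This gave the bound $O(\sqrt L\,B\prod_l\|W_l\|_F/\sqrt n)$ for positively homogeneous activation functions, and a similar one under row-wise $\ell_1$ constraints. They could remove the factor $\sqrt L$ only at the cost of a slower rate in $n$. Sellke \cite{sellke} replaced $\sqrt L$ by a factor that is bounded when the operator norms are sufficiently smaller than the Frobenius norms; it is still of order $\sqrt L$ when only the Frobenius norms are constrained. Path-norm bounds with the factor $\sqrt L$ are given in \cite{bk} for layered ReLU networks, and in \cite{gonon} for ReLU networks on general acyclic graphs. The latter also allows max-pooling, which we do not treat.

For non-homogeneous activation functions, the closest work besides \cite{lmw} is that of Nakhleh and Nowak \cite{nn}. They built deep variation spaces from the rescaled functions $z\mapsto\sigma(sz)/s$, and for common $1$-Lipschitz activation functions their Rademacher bound grows like $\sqrt L$, with a further logarithmic factor in $nL$. We use the same rescaling in Lemma~\ref{lem:calc}; for one hidden layer it appears in \cite{vss}. Shamir \cite{shamir} recently treated Lipschitz activation functions under joint operator and Frobenius constraints. His bound avoids the full product of Frobenius norms but has rate $n^{-1/4}$ and grows with the depth, so it is not comparable with ours.

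A single composition with the class of all one-dimensional Lipschitz maps was studied in \cite{grs,cr}; see also the Gaussian chain rule of \cite{maurer}. These inequalities multiply the complexity of the inner class by a constant or a logarithmic factor, so iterating them gives a bound exponential in the depth.

Two of our ingredients come from combinatorics. Our folds are the crimps and end folds of one-dimensional paper folding \cite{arkin}, and Theorem~\ref{thm:fold} adapts the shortest-segment argument familiar from that subject. Lemma~\ref{lem:count} is a variant of the Ray-Chaudhuri--Wilson inequality \cite{rw}, proved by the polynomial method of Alon, Babai and Suzuki \cite{abs}. It was suggested by Kleitman's diameter theorem \cite{kleitman} and its algebraic treatment in \cite{hkp}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\tilde\bx=(\bx^T,1)^T$. Absolute values of vectors and matrices are taken entrywise, scalar functions act entrywise on vectors, and $\bm 1$ is the all-ones vector. $\Lip(\sigma)$ is the least Lipschitz constant of $\sigma$, and $\Phi$ is the set of $1$-Lipschitz maps $\phi:\bR\to\bR$ with $\phi(0)=0$. For $a>0$, let $T_a(z)=\max\{-a,\min\{z,a\}\}$. The Hamming distance is denoted by $\dist$, and $\binom nk=0$ for $k<0$.

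\section{Preliminaries}

Fix points $\bx_1,\dots,\bx_n$ in a set $X$. The Rademacher complexity of a class $\cF$ of real functions on $X$ is
\[
\rad_n(\cF)=\frac1n\,\EE_{\bxi}\sup_{f\in\cF}\sum_{i=1}^n\xi_if(\bx_i),
\]
where $\bxi$ is uniformly distributed on $\{\pm1\}^n$. The standard facts that we use are listed in Appendix~\ref{app:tools}.

\begin{definition}
For a nonempty class $\cH$ of real functions on $X$, let $\cK(\cH)$ be the smallest convex class that contains $\cH$ and contains $\phi\circ f$ whenever $f\in\cK(\cH)$ and $\phi\in\Phi$.
\end{definition}

Since $\Phi$ contains $z\mapsto 0$ and $z\mapsto-z$, the class $\cK=\cK(\cH)$ is symmetric and contains $0$. Hence the dilates $q\cK$ increase with $q\ge0$. They are linked to path-based norms by two rules.

\begin{lemma}\label{lem:calc}
(i) If $f_j\in q_j\cK$ with $q_j\ge 0$, and $w_j\in\bR$, then any finite sum $\sum_jw_jf_j$ lies in $(\sum_j|w_j|q_j)\cK$.

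(ii) If $f\in q\cK$ with $q\ge0$, and $\Lip(\sigma)\le c$, then $\sigma\circ f-\sigma(0)\in cq\cK$.
\end{lemma}

\begin{proof}
Part (i) holds because $\cK$ is convex and symmetric. In (ii), the function vanishes if $cq=0$. Otherwise it equals $cq\,\phi\circ(f/q)$, where $\phi(z)=(\sigma(qz)-\sigma(0))/(cq)$ belongs to $\Phi$.
\end{proof}

\section{Representing one-dimensional Lipschitz functions by folds}\label{sec:fold}

Only the values of a function on the sample matter. We record them together with an extra entry that marks the origin. Let
\[
E=\{\bv=(v_0,v_1,\dots,v_n)\in\bR^{n+1}:v_0=0\},
\]
and call $(0,f(\bx_1),\dots,f(\bx_n))\in E$ the \emph{trace} of $f$. For $\bv\in E$, put
\[
\langle\bxi,\bv\rangle=\sum_{i=1}^n\xi_iv_i,\qquad \osc(\bv)=\max_{0\le i\le n}v_i-\min_{0\le i\le n}v_i .
\]
The function $\osc$ is convex and even.

\begin{definition}
A vector $\bu\in E$ is a \emph{fold} of $\bv\in E$ if there are $t\in\bR$ and $a>0$ such that
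\begin{align}
u_i&=v_i-2T_a(v_i-t)+2T_a(-t),\qquad 0\le i\le n,\label{eq:fold1}\\
\osc(\bu)&\le\osc(\bv)-2a.\label{eq:fold2}
\end{align}
\end{definition}

The map in \eqref{eq:fold1} has slope $-1$ on $[t-a,t+a]$ and slope $1$ elsewhere. Condition \eqref{eq:fold2} says that the range shrinks by at least the length of the reversed interval. Replacing $t$ by $-t$ shows that $-\bu$ is then a fold of $-\bv$.

\begin{theorem}\label{thm:fold}
For every $\bv\in E$ and $\phi\in\Phi$, there are $r\ge0$ and vectors $\bv=\bv^0,\bv^1,\dots,\bv^r$, each a fold of its predecessor, such that $\phi(\bv)=\bv^r$ or $\phi(\bv)=-\bv^r$.
\end{theorem}

The proof is given in Appendix~\ref{app:fold}. One interpolates $\phi$ by a piecewise linear function with slopes $\pm1$ and repeatedly folds its shortest piece. The number of folds will play no role.

\section{Compositions of arbitrary depth}\label{sec:hull}

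We need a counting lemma on the slices $\Sigma_s=\{\bxi\in\{\pm1\}^n:\sum_i\xi_i=s\}$, where $s\in\{-n,-n+2,\dots,n\}$. Put $w_s=(n-|s|)/2$. Note that the Hamming distance between two points of the same slice is even.

\begin{lemma}\label{lem:count}
Let $k\le w_s$ be an integer, let $\bxi^1,\dots,\bxi^N\in\Sigma_s$ be distinct, and let $G_1,\dots,G_N\subset[n]$. Suppose that
\begin{equation}\label{eq:count}
|G_j|+\tfrac12\dist(\bxi^l,\bxi^j)\le k
\end{equation}
whenever $l\le j$ and $\bxi^l$ agrees with $\bxi^j$ on $G_j$. Then $N\le\binom nk$.
\end{lemma}

\begin{proof}
Taking $l=j$ gives $|G_j|\le k$. In particular $N=0$ if $k<0$, so assume $k\ge0$. The polynomial
\[
P_j(\bxi)=\prod_{i\in G_j}\frac{1+\xi^j_i\xi_i}{2}\ \prod_{r=1}^{k-|G_j|}\Big(\frac{n-\sum_{i=1}^n\xi_i^j\xi_i}{4}-r\Big)
\]
has degree at most $k$. On $\{\pm1\}^n$, the fraction in the second product equals $\frac12\dist(\bxi,\bxi^j)$. Hence $P_j(\bxi^j)\ne0$. Let $l<j$. If $\bxi^l$ and $\bxi^j$ differ somewhere on $G_j$, the first product vanishes at $\bxi^l$. Otherwise $\frac12\dist(\bxi^l,\bxi^j)$ is an integer between $1$ and $k-|G_j|$, and the second product vanishes. So the matrix $(P_j(\bxi^l))$ is triangular with nonzero diagonal, and $P_1,\dots,P_N$ are linearly independent as functions on $\Sigma_s$.

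It remains to bound the dimension of the space of polynomial functions of degree at most $k$ on $\Sigma_s$. Let $y_i=(1-\xi_i)/2$ if $s\ge0$, and $y_i=(1+\xi_i)/2$ if $s<0$. On $\Sigma_s$ we have $y_i\in\{0,1\}$ and $\sum_iy_i=w_s$. The space is therefore spanned by the monomials $y_S=\prod_{i\in S}y_i$ with $|S|\le k$, and
\[
\binom{w_s-|S|}{k-|S|}\,y_S=\sum_{S'\supset S,\ |S'|=k}y_{S'}\qquad\text{on }\Sigma_s .
\]
The coefficient on the left is positive because $k\le w_s$. So the $\binom nk$ monomials of degree exactly $k$ already span the space.
\end{proof}

\begin{theorem}\label{thm:hull}
Let $\cH$ be a nonempty class with $\cH=-\cH$, and suppose that $|h(\bx_i)|\le B$ for all $h\in\cH$ and $i\in[n]$, where $B>0$. Then
\[
\rad_n(\cK(\cH))\le\rad_n(\cH)+\frac{6B}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
\textbf{(1) Reduction to a finite sequence.}
Let $H\subset E$ be the set of traces of $\cH$. Call a finite sequence in $E$ a \emph{derivation} if each term belongs to $H$, or is a convex combination of earlier terms, or is a fold of an earlier term. Concatenating two derivations gives a derivation, and so does negating all the terms of one. Hence the set of vectors that occur in some derivation contains $H$, is convex and symmetric, and is closed under folds. By Theorem~\ref{thm:fold}, it is closed under every $\phi\in\Phi$. It therefore contains the trace of every $f\in\cK(\cH)$.

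All functions in $\cK(\cH)$ are bounded by $B$ on the sample. Fix $\epsilon>0$. For each of the $2^n$ vectors $\bxi$, choose $f\in\cK(\cH)$ for which $\sum_i\xi_if(\bx_i)$ is within $\epsilon$ of its supremum. Let $\mathcal V$ be a single derivation containing the traces of all these functions, and set
\[
Y(\bxi)=\max_{\bv\in\mathcal V}\langle\bxi,\bv\rangle-\sup_{\bv\in H}\langle\bxi,\bv\rangle .
\]
Then $n\rad_n(\cK(\cH))\le n\rad_n(\cH)+\EE Y+\epsilon$, so it suffices to show that $\EE Y\le6B\sqrt n$. We will deduce this from the following estimate: for every slice $\Sigma_s$ and every integer $j\ge0$,
\begin{equation}\label{eq:tail}
\big|\{\bxi\in\Sigma_s:\ Y(\bxi)>4B(|s|+j)\}\big|\le\binom{n}{w_s-j-1}.
\end{equation}

\textbf{(2) The first maximizer is a fold.}
Let $\Omega$ be the set in \eqref{eq:tail}. Since it is finite, there is a number $\mu>2(|s|+j)$ such that $Y>2B\mu$ on $\Omega$. Define
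\[
Z(\bxi)=\max_{\bv\in\mathcal V}\big\{\langle\bxi,\bv\rangle+\mu\osc(\bv)\big\}.
\]
Fix $\bxi\in\Omega$, and let $\bu$ be the first term of $\mathcal V$ that attains this maximum. Every $\bv\in H$ has $\osc(\bv)\le2B$, and so
\[
\langle\bxi,\bv\rangle+\mu\osc(\bv)<\langle\bxi,\bv\rangle+Y(\bxi)\le\max_{\bv'\in\mathcal V}\langle\bxi,\bv'\rangle\le Z(\bxi).
\]
Thus $\bu\notin H$. Nor is $\bu$ a convex combination of earlier terms, since the maximized function is convex and one of those terms would attain the maximum too. Hence $\bu$ is a fold of some $\bv\in\mathcal V$, say with parameters $t$ and $a>0$.

\textbf{(3) Undoing the fold.}
For $0\le i\le n$, let $q_i=T_a(v_i-t)$ and $p_i=v_i-t-q_i$. By \eqref{eq:fold1},
\[
v_i=t+p_i+q_i,\qquad u_i=t+p_i-q_i+2q_0 .
\]
Here $|q_i|\le a$, and $q_i=a\operatorname{sign}(p_i)$ whenever $p_i\neq0$. Define
\[
G=G(\bxi)=\{i\in[n]:\ \xi_ip_i>0\}.
\]
Let $\bxi'\in\Sigma_s$ agree with $\bxi$ on $G$. As $\bxi$ and $\bxi'$ have the same sum $s$, the terms containing $t$ cancel, and
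\[
\langle\bxi',\bv\rangle-\langle\bxi,\bu\rangle
=\sum_{i\in[n]:\,\xi_i'\ne\xi_i}(-2\xi_ip_i)+\sum_{i\in[n]:\,\xi_i'=\xi_i}2\xi_iq_i-2sq_0 .
\]
The indices in the first sum lie outside $G$, so that sum is nonnegative. In the second sum, each $i\in G$ contributes exactly $2a$, and each of the other $n-|G|-\dist(\bxi',\bxi)$ indices contributes at least $-2a$. The last term is at least $-2a|s|$. Using $\bv$ as a competitor in $Z(\bxi')$, together with \eqref{eq:fold2}, we get
\begin{align*}
Z(\bxi')-Z(\bxi)&\ge\langle\bxi',\bv\rangle-\langle\bxi,\bu\rangle+\mu\big(\osc(\bv)-\osc(\bu)\big)\\
&\ge2a\big(2|G|+\dist(\bxi',\bxi)-n-|s|+\mu\big).
\end{align*}
The sign of the last expression does not depend on the size $a$ of the fold. If $Z(\bxi')\le Z(\bxi)$, it follows that
\[
2|G|+\dist(\bxi',\bxi)\le n+|s|-\mu<n-|s|-2j=2(w_s-j).
\]
The left side is even. We have shown that, for $\bxi\in\Omega$ and $\bxi'\in\Sigma_s$,
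\begin{equation}\label{eq:key}
Z(\bxi')\le Z(\bxi)\ \text{ and }\ \bxi'=\bxi\text{ on }G(\bxi)
\quad\Longrightarrow\quad |G(\bxi)|+\tfrac12\dist(\bxi',\bxi)\le w_s-j-1 .
\end{equation}
List the elements of $\Omega$ in nondecreasing order of $Z$. Then \eqref{eq:key} gives the hypothesis of Lemma~\ref{lem:count} with $k=w_s-j-1$, and \eqref{eq:tail} follows.

\textbf{(4) Summing over the slices.}
On $\Sigma_s$ we have $Y\le4B|s|+4B\sum_{j\ge0}\mathbf 1\{Y>4B(|s|+j)\}$. Write $M=\EE|\sum_i\xi_i|\le\sqrt n$. By \eqref{eq:tail},
\[
\EE Y\le4BM+4B\,2^{-n}\sum_s\ \sum_{0\le k<w_s}\binom nk .
\]
A given $k<n/2$ satisfies $k<w_s$ for exactly $n-2k-1$ slices, and no $k\ge n/2$ occurs. The double sum is therefore at most
\[
\sum_{0\le k<n/2}(n-2k)\binom nk=\frac12\sum_{k=0}^n|n-2k|\binom nk=2^{n-1}M .
\]
Hence $\EE Y\le6BM\le6B\sqrt n$. Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\section{Fully connected neural networks}\label{sec:fc}

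Consider the networks
\begin{equation}\label{eq:fc}
f(\bx;\theta)=W_L\sigma_{L-1}\big(W_{L-1}\cdots\sigma_1(W_1\bx)\big),\qquad\bx\in\bR^d,
\end{equation}
where $W_L$ is a row vector and $\sigma_l$ applies an element of $\Phi$ to each coordinate, possibly a different one to each. For $p\in\{1,2\}$, let $\bm r_p$ be the vector of the $\ell_p$ norms of the rows of $W_1$, and define the path norm
\[
\|\theta\|_{\cP,p}=|W_L||W_{L-1}|\cdots|W_2|\,\bm r_p .
\]

\begin{theorem}\label{thm:fc}
Let $\cF_{p,Q}$ be the class of all networks \eqref{eq:fc} with $\|\theta\|_{\cP,p}\le Q$, over all depths, widths and activation functions in $\Phi$. Then
\begin{align}
\rad_n(\cF_{1,Q})&\le BQ\,\frac{\sqrt{2\ln(2d)}+6}{\sqrt n}&&\text{if }\max_i\|\bx_i\|_\infty\le B,\label{eq:fc1}\\
\rad_n(\cF_{2,Q})&\le\frac{7BQ}{\sqrt n}&&\text{if }\max_i\|\bx_i\|_2\le B.\label{eq:fc2}
\end{align}
In particular, \eqref{eq:fc2} holds for the class of all networks \eqref{eq:fc} with $\prod_{l=1}^L\|W_l\|_F\le Q$.
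\end{theorem}

\begin{proof}
Let $\cH=\{\bx\mapsto\bw^T\bx:\|\bw\|_p\le1\}$, which is symmetric and bounded by $B$ on the sample. By Lemma~\ref{lem:calc} and induction on $l$, the $j$-th neuron of layer $l$ lies in $(|W_l|\cdots|W_2|\bm r_p)_j\,\cK(\cH)$, both before and after its activation function. Hence $\cF_{p,Q}\subset Q\cK(\cH)$, and the two bounds follow from Theorem~\ref{thm:hull} and Lemma~\ref{lem:linear}. Finally, $\|\bm r_2\|_2=\|W_1\|_F$ and $\||W|\bm z\|_2\le\|W\|_F\|\bm z\|_2$, so $\|\theta\|_{\cP,2}\le\prod_l\|W_l\|_F$.
\end{proof}

\begin{remark}
The bound \eqref{eq:fc2} is optimal up to an absolute constant at every depth $L\ge2$, already for ReLU under the Frobenius constraint. Take all $\bx_i=B\bw$ for a unit vector $\bw$. The two width-one networks $\pm Q\max\{\bw^T\bx,0\}$ give a complexity of at least $BQ/\sqrt{2n}$, by Lemma~\ref{lem:khin}.
\end{remark}

\section{Residual neural networks}\label{sec:res}

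From now on $X=[-1,1]^d$. We take the architecture of \cite{emw,lmw}:
\begin{equation}\label{eq:res}
\bh_0=V\tilde\bx,\qquad\bh_l=\bh_{l-1}+U_l\sigma(W_l\bh_{l-1})\quad(l\in[L]),\qquad f(\bx;\theta)=\balpha^T\bh_L,
\end{equation}
with $V\in\bR^{D\times(d+1)}$, $W_l\in\bR^{m\times D}$, $U_l\in\bR^{D\times m}$ and $\balpha\in\bR^D$.

\begin{definition}
For $c,b\ge0$, put $A_l=I+c|U_l||W_l|$ and
\[
\|\theta\|_{c,b}=\big\||\balpha|^TA_L\cdots A_1|V|\big\|_1+b\sum_{l=1}^L\big\||\balpha|^TA_L\cdots A_{l+1}|U_l|\big\|_1 ,
\]
where an empty product is $I$. We write $\|\theta\|_\sigma$ for the choice $c=\Lip(\sigma)$, $b=|\sigma(0)|$.
\end{definition}

Equivalently, $\|\theta\|_{c,b}=|\balpha|^T\bn_L$, where
\begin{equation}\label{eq:rec}
\bn_0=|V|\bm1,\qquad\bn_l=\bn_{l-1}+|U_l|\big(c|W_l|\bn_{l-1}+b\bm1\big).
\end{equation}
The norm of \cite{emw} is $\|\theta\|_{3,0}$, and that of \cite{lmw} is $\|\theta\|_{c,1}$ with $c>4\gamma(\sigma)+1$.

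\begin{theorem}\label{thm:res}
Let $\sigma$ be any Lipschitz function. Let $\cF_Q$ be the class of all networks \eqref{eq:res} with $\|\theta\|_\sigma\le Q$, over all $L$, $m$ and $D$. Then
\begin{equation}\label{eq:resbound}
\rad_n(\cF_Q)\le Q\,\frac{\sqrt{2\ln(2d+2)}+6}{\sqrt n}.
\end{equation}
More generally, \eqref{eq:resbound} holds for the class of all networks with $\|\theta\|_{c,b}\le Q$ in which every neuron has its own activation function, subject only to $\Lip(\sigma)\le c$ and $|\sigma(0)|\le b$.
\end{theorem}

\begin{proof}
We prove the general statement. Let $\cH=\{\bx\mapsto\bw^T\tilde\bx:\|\bw\|_1\le1\}$ and $\cK=\cK(\cH)$. The constant function $1$ belongs to $\cH$. So by Lemma~\ref{lem:calc}, $f\in q\cK$ implies $\sigma\circ f\in(cq+b)\cK$ for every admissible $\sigma$. Comparing \eqref{eq:res} with \eqref{eq:rec}, we see by induction on $l$ that the $j$-th coordinate of $\bh_l$ lies in $(\bn_l)_j\cK$. Thus $f(\cdot;\theta)\in\|\theta\|_{c,b}\,\cK$. Now apply Theorem~\ref{thm:hull} with $B=1$, and Lemma~\ref{lem:linear}.
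\end{proof}

We make three comments on this theorem.

\medskip\noindent
(1) It contains \eqref{eq:lmw}, up to an absolute constant. For every $t$ we have $\Lip(\sigma)\le|\sigma'(t)|+\int|\sigma''|$ and $\sigma(0)=\sigma(t)-t\sigma'(t)+\int_0^tz\sigma''(z)\,dz$. So \eqref{eq:gamma} gives $\Lip(\sigma)+|\sigma(0)|\le\gamma(\sigma)$. Moreover, $\|\theta\|_\sigma\le\max\{1,|\sigma(0)|\}\|\theta\|_{c,1}$ for $c\ge\Lip(\sigma)$, and $6\le4\sqrt{2\ln4}$. Hence \eqref{eq:lmw} holds for every $c\ge\Lip(\sigma)$, with the prefactor $4\gamma(\sigma)+1$ replaced by $5\max\{1,|\sigma(0)|\}$.

\medskip\noindent
(2) The gain is exponential in the number of nonlinearities on a path. Table~\ref{tab} compares the two factors.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.2}
\caption{The factor charged to a path at each nonlinearity. The first row uses the values of $\gamma(\sigma)$ reported in \cite{lmw}. Swish is $z/(1+e^{-z})$.}\label{tab}
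\smallskip
\begin{tabular}{c|c|c|c|c|c|c|c}
\hline
$\sigma$&ReLU&Sigmoid&Tanh&GELU&Softplus&Swish&$\sin$\\\hline\hline
$4\gamma(\sigma)+1$&5&7&21&$\approx11.8$&$\approx10.5$&$\approx13.6$&$\infty$\\
$\Lip(\sigma)$&1&$1/4$&1&$\approx1.13$&1&$\approx1.10$&1\\\hline
\end{tabular}
\end{table}

\noindent
(3) Neither the factor $\Lip(\sigma)$ nor the order in $n$ and $d$ can be improved, as the next proposition shows. Its proof is in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Let $\sigma$ be Lipschitz and not affine.

(i) For $0\le c<\Lip(\sigma)$ and $b\ge0$, there is $Q_0=Q_0(\sigma,c,b)$ such that, for every $n$ and all distinct $\bx_1,\dots,\bx_n\in X$, the class of all networks \eqref{eq:res} with $\|\theta\|_{c,b}\le Q_0$ has Rademacher complexity at least $1$.

(ii) There is $Q_1=Q_1(\sigma)>0$ with the following property. If $d\ge2$ and $k=\lfloor\log_2d\rfloor$ divides $n$, then $\rad_n(\cF_Q)\ge(Q/Q_1)\sqrt{k/(2n)}$ for some sample in $X$.
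\end{proposition}

\subsection{Function space}

Spaces whose unit ball is the closure of a path-norm ball were studied at fixed depth in \cite{ew,nn}. Theorem~\ref{thm:res} allows the same construction with no limit on the depth.

The class $\cF_1$ is symmetric. It is also convex: two networks can be padded with zero blocks to a common depth and placed side by side, and their outputs and norms then add. Its elements are bounded by $1$ and are $1$-Lipschitz for $\|\cdot\|_\infty$, because these properties pass from $\cH$ to $\cK(\cH)$. By the Arzel\`a--Ascoli theorem, its closure $\overline{\cF_1}$ in $C(X)$ is compact. Therefore
\[
\|f\|_{\cD}=\inf\{Q>0:\ f\in Q\overline{\cF_1}\}
\]
is a norm on the space $\cD=\{f\in C(X):\|f\|_\cD<\infty\}$, with closed unit ball $\overline{\cF_1}$. Uniform closure does not change the Rademacher complexity, so the ball of radius $Q$ in $\cD$ satisfies \eqref{eq:resbound}.

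\subsection{A priori estimates}

We use the noiseless setting of \cite{emwu,lmw}. The points $\bx_i$ are drawn independently from a distribution on $X$, and the target is $f^*:X\to[0,1]$. The loss is $\frac12(\bar f(\bx;\theta)-f^*(\bx))^2$, where $\bar f$ is $f$ truncated to $[0,1]$. Let $R(\theta)$ be its expectation and $\hat R_n(\theta)$ its sample mean, and put
\[
J(\theta)=\hat R_n(\theta)+\lambda\|\theta\|_\sigma,\qquad\lambda_n=\frac{2\sqrt{2\ln(2d+2)}+13}{\sqrt n}.
\]

\begin{theorem}\label{thm:apriori}
Let $\sigma$ be Lipschitz, $\lambda\ge\lambda_n$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all networks \eqref{eq:res}, of every depth and width, satisfy
\begin{equation}\label{eq:post}
R(\theta)\le J(\theta)+\lambda_n+\sqrt{\frac{\ln(1/\delta)}{8n}} .
\end{equation}
If moreover $f^*\in\cD$ and $J(\hat\theta_n)\le\inf_\theta J(\theta)+\lambda_n$, with the infimum taken over all depths and widths, then on the same event
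\[
R(\hat\theta_n)\le\lambda\|f^*\|_\cD+2\lambda_n+\sqrt{\frac{\ln(1/\delta)}{8n}} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:apriori}, follows the scheme of \cite{emwu}. The new feature is that the depth may be chosen from the data while each nonlinearity is charged only $\Lip(\sigma)$.

\section{Conclusion}

Convex combinations and one-dimensional contractions, iterated without limit, add only $O(n^{-1/2})$ to the Rademacher complexity of a bounded symmetric class. This identifies the Lipschitz constant as the exact weight that a path-based norm must give to a nonlinearity, and it removes the depth from the path-norm and Frobenius-norm bounds.

We have not tried to optimize the constant $6$. The argument relies on folding the real line, so it does not apply to nonlinearities with several inputs. It would also be useful to have an intrinsic description of the space $\cD$.

\appendix

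\section{Basic tools}\label{app:tools}

The following known results are used in the applications. The proofs of Theorems~\ref{thm:fold} and~\ref{thm:hull} use none of them.

\begin{lemma}[{\cite[Lemmas 26.10 and 26.11]{ssbd}}]\label{lem:linear}
For points $\bx_1,\dots,\bx_n\in\bR^d$,
\begin{align*}
\rad_n(\{\bx\mapsto\bw^T\bx:\|\bw\|_2\le1\})&\le\max_i\|\bx_i\|_2/\sqrt n,\\
\rad_n(\{\bx\mapsto\bw^T\bx:\|\bw\|_1\le1\})&\le\max_i\|\bx_i\|_\infty\sqrt{2\ln(2d)/n}.
\end{align*}
\end{lemma}

\begin{lemma}[{\cite[Lemma 26.9]{ssbd}}]\label{lem:contr}
If $\phi_1,\dots,\phi_n$ are fixed $1$-Lipschitz functions, then
$\EE\sup_{f\in\cF}\sum_i\xi_i\phi_i(f(\bx_i))\le\EE\sup_{f\in\cF}\sum_i\xi_if(\bx_i)$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 3.3]{mrt}}, rescaled]\label{lem:gen}
Let $\mathcal G$ be a class of functions with values in $[0,\frac12]$. With probability at least $1-\delta$ over an i.i.d.\ sample, every $g\in\mathcal G$ satisfies
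\[
\EE g\le\frac1n\sum_{i=1}^ng(\bx_i)+2\,\EE\rad_n(\mathcal G)+\sqrt{\frac{\ln(1/\delta)}{8n}} .
\]
\end{lemma}

\begin{lemma}[\cite{szarek}]\label{lem:khin}
$\EE|\xi_1+\dots+\xi_N|\ge\sqrt{N/2}$.
\end{lemma}

\begin{lemma}[\cite{llps}]\label{lem:univ}
If $\sigma$ is continuous and not a polynomial, the functions $\bx\mapsto\sigma(\bw^T\tilde\bx)$, $\bw\in\bR^{d+1}$, span a dense subspace of $C([-1,1]^d)$.
\end{lemma}

\section{Proofs for Section~\ref{sec:fold}}\label{app:fold}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
A \emph{zigzag} on a compact interval is a continuous, piecewise affine function with finitely many pieces and slopes $\pm1$. Its \emph{turning points} are the interior points where the slope changes, and its \emph{pieces} are the closed intervals into which they cut the domain. Let $I(\bv)=[\min_iv_i,\max_iv_i]$, an interval that contains $0$.

\textbf{(1) Interpolation.}
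Let $y<y'$ be consecutive distinct entries of $\bv$. Starting from the value $\phi(y)$ at $y$, move with slope $1$ for a length
\[
\tfrac12\big(y'-y+\phi(y')-\phi(y)\big)\in[0,y'-y],
\]
and then with slope $-1$. We arrive at the value $\phi(y')$ at $y'$. This produces a zigzag $\psi$ on $I(\bv)$ with $\psi(\bv)=\phi(\bv)$, and in particular $\psi(0)=0$.

We prove the conclusion for all pairs $(\bv,\psi)$ with $\psi$ a zigzag on $I(\bv)$ and $\psi(0)=0$, by induction on the number of turning points. If there are none, then $\psi(\bv)=\pm\bv$ and we take $r=0$.

\textbf{(2) Folding a shortest piece.}
Suppose that $\psi$ has a turning point, and let $[t-a,t+a]$ be a shortest piece, so that $a>0$. Write $I(\bv)=[t+\alpha,t+\beta]$, and let $\Psi(z)=\psi(t+z)$ on $[\alpha,\beta]$. At least one of $\beta>a$ and $\alpha<-a$ holds. A piece adjacent to $[-a,a]$ has the opposite slope and length at least $2a$. Therefore
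\begin{equation}\label{eq:reflect}
\begin{aligned}
\beta>a\ &\Longrightarrow\ \beta\ge3a\ \text{ and }\ \Psi(y+2a)=\Psi(-y)\text{ for }|y|\le a,\\
\alpha<-a\ &\Longrightarrow\ \alpha\le-3a\ \text{ and }\ \Psi(y-2a)=\Psi(-y)\text{ for }|y|\le a.
\end{aligned}
\end{equation}
Let $I_+=[-a,\beta-2a]$ if $\beta>a$, and $I_+=\emptyset$ otherwise. Let $I_-=[\alpha+2a,a]$ if $\alpha<-a$, and $I_-=\emptyset$ otherwise. Then $\tilde I=I_+\cup I_-$ is an interval containing $[-a,a]$. Its length is $\beta-\alpha-4a$ if both $I_+$ and $I_-$ are nonempty, and $\beta-\alpha-2a$ otherwise. Define
\[
\tilde\Psi(y)=\Psi(y+2a)\ \text{ on }I_+,\qquad\tilde\Psi(y)=\Psi(y-2a)\ \text{ on }I_- .
\]
By \eqref{eq:reflect}, this is a well-defined zigzag on $\tilde I$, and it equals $\Psi(-y)$ on $[-a,a]$.

Every interior point of $\tilde I$ is interior to $I_+$ or to $I_-$. So each turning point of $\tilde\Psi$ is either $z-2a$ for a turning point $z>a$ of $\Psi$, or $z+2a$ for a turning point $z<-a$ of $\Psi$. Since at least one of $\pm a$ is a turning point of $\Psi$, the zigzag $\tilde\Psi$ has fewer turning points than $\Psi$.

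Let $\chi(z)=z-2T_a(z)$. It equals $z+2a$, $-z$ and $z-2a$ for $z<-a$, $|z|\le a$ and $z>a$ respectively. Checking these three cases shows that $\chi$ maps $[\alpha,\beta]$ into $\tilde I$ and that $\Psi=\tilde\Psi\circ\chi$.

\textbf{(3) The induction step.}
Put $u_i=\chi(v_i-t)-\chi(-t)$. Then $\bu\in E$ and \eqref{eq:fold1} holds. Also $\osc(\bu)$ is at most the length of $\tilde I$, which is at most $\osc(\bv)-2a$. So $\bu$ is a fold of $\bv$. The function $\tilde\psi(y)=\tilde\Psi(y+\chi(-t))$ is a zigzag on $I(\bu)$ with fewer turning points than $\psi$. It satisfies $\tilde\psi(u_i)=\psi(v_i)$ for $0\le i\le n$, and in particular $\tilde\psi(0)=0$. The induction hypothesis for $(\bu,\tilde\psi)$ gives the remaining folds.
\end{proof}

\section{Proofs for Section~\ref{sec:res}}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
For $t\in\bR$ and $r>0$, put
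\[
e=\tfrac12\big(\sigma(t+r)+\sigma(t-r)\big),\qquad\eta=\tfrac12\big(\sigma(t+r)-\sigma(t-r)\big),
\]
so that $\sigma(t+r\xi)=e+\eta\xi$ for $\xi=\pm1$.

(i) Since $c<\Lip(\sigma)$, we can choose $t$ and $r$ with $|\eta|>cr$. Fix $\bxi\in\{\pm1\}^n$. A Lipschitz function that is not affine is not a polynomial. By Lemma~\ref{lem:univ}, the value vectors of two-layer networks at the distinct points $\bx_1,\dots,\bx_n$ form a dense subspace of $\bR^n$, hence all of $\bR^n$. So there is a two-layer network $z_1$ with $z_1(\bx_i)=e+\eta\xi_i$ for all $i$. Define
\[
z_l=\sigma\Big(\frac r\eta\,z_{l-1}+t-\frac{re}\eta\Big)\quad(2\le l\le L),\qquad f=\frac{z_L-e}{\eta}.
\]
By induction $z_l(\bx_i)=e+\eta\xi_i$, and so $f(\bx_i)=\xi_i$.

The function $f$ is a network \eqref{eq:res} with $D=d+1+L$. The first $d+1$ coordinates hold $\tilde\bx$ and never change. The others start at zero, and block $l$ writes $z_l$ into coordinate $d+1+l$. Unused neurons get zero weights. Let $N_l$ be the entry of $\bn_l$ in coordinate $d+1+l$. By \eqref{eq:rec},
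\[
N_l=\frac{cr}{|\eta|}N_{l-1}+c\Big|t-\frac{re}{\eta}\Big|+b\quad(l\ge2),\qquad\|\theta\|_{c,b}=\frac{N_L+|e|}{|\eta|}.
\]
As $cr/|\eta|<1$, the sequence $N_l$ converges to a limit $N_\infty$ that does not depend on $N_1$. For $L$ large enough, $\|\theta\|_{c,b}\le Q_0:=(N_\infty+1+|e|)/|\eta|$. Thus the ball of radius $Q_0$ contains, for every $\bxi$, a function with $\sum_i\xi_if(\bx_i)=n$.

(ii) Choose any $t$ and $r$ with $\eta\ne0$. On $\{\pm1\}^d$, the $j$-th coordinate function equals $(\sigma(t+rx_j)-e)/\eta$. This is a network with one block and norm
\[
Q_1:=\big(\Lip(\sigma)(|t|+r)+|\sigma(0)|+|e|\big)/|\eta| .
\]
Split $[n]$ into $k$ groups of equal size. Since $2^k\le d$, we can choose $\bx_1,\dots,\bx_n\in\{\pm1\}^d$ so that every sign pattern that is constant on each group is realized by some coordinate function. Rescaling $\balpha$ by $Q/Q_1$ and applying Lemma~\ref{lem:khin} in each group, we get
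\[
\rad_n(\cF_Q)\ge\frac Q{Q_1}\cdot\frac kn\sqrt{\frac n{2k}}=\frac Q{Q_1}\sqrt{\frac k{2n}} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:apriori}}\label{app:apriori}

\begin{proof}
The loss takes values in $[0,\frac12]$ and is a $1$-Lipschitz function of $f(\bx;\theta)$. For each integer $Q\ge1$, apply Lemma~\ref{lem:gen} with confidence parameter $2^{-Q}\delta$ to the losses of $\cF_Q$, and bound their complexity by Lemma~\ref{lem:contr} and Theorem~\ref{thm:res}. The suprema involved are measurable because $\cF_Q\subset C(X)$ is separable. By a union bound, with probability at least $1-\delta$ we have, for all integers $Q\ge1$ and all $\theta$ with $\|\theta\|_\sigma\le Q$,
\[
R(\theta)-\hat R_n(\theta)\le2Q\,\frac{\sqrt{2\ln(2d+2)}+6}{\sqrt n}+\sqrt{\frac{Q\ln2+\ln(1/\delta)}{8n}}\le\lambda_nQ+\sqrt{\frac{\ln(1/\delta)}{8n}} .
\]
Taking $Q=\lfloor\|\theta\|_\sigma\rfloor+1$ and using $\lambda\ge\lambda_n$ gives \eqref{eq:post}.

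If $f^*\in\cD$, then $f^*$ is a uniform limit of networks with $\|\theta\|_\sigma\le\|f^*\|_\cD$. Their empirical risks tend to zero, so $\inf_\theta J(\theta)\le\lambda\|f^*\|_\cD$. Applying \eqref{eq:post} to $\hat\theta_n$ gives the second claim.
\end{proof}

\end{document}
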